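# Beyond the Hybrid Riccati Equation: A Generic Threshold for Weak Saddle Points under Fast Spontaneous Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum linear quadratic hybrid games in which the time between jumps varies arbitrarily in $[0,T]$. Leudo, Ferrante, and Sanfelice obtain a weak saddle-point equilibrium when a hybrid Riccati equation has a monotone solution. We determine how far this result extends for small $T$ and pure state-feedback strategies. We assume that the game with $T=0$ has a nondegenerate stabilizing Riccati solution and that the terminal cost is close to it. The answer is given by the sign of an index $\mu$ of the data. If $\mu>0$, an equilibrium exists, and on an open set of such games the value function is not quadratic. For almost all data in which both players act at jumps, the only alternative is $\mu<0$. In that case no equilibrium exists, and the largest gap between the upper and lower values over unit initial states has exact order $T^2$. A planar example exhibits both cases.

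## 1. Introduction

When a hybrid game has set-valued dynamics, a pair of strategies yields many solutions. Leudo, Ferrante, and Sanfelice [1] assign to each pair the largest of their costs, and call a saddle point of this worst-case cost a *weak saddle-point equilibrium*. Their main application is the system with spontaneous jumps

$$
\mathcal H_T\ \left\{\begin{array}{lll}\dot x=A_Cx+B_Cu_C,&\dot s=-1,&s\in[0,T],\\ x^+=A_Dx+B_Du_D,&s^+\in[0,T],&s=0.\end{array}\right.\tag{1.1}
$$

Here $x\in\mathbb R^n$, and $s$ is the time left until the next jump, so the timer in [1] is $T-s$. For $\star\in\{C,D\}$, the input is $u_\star=(u_{\star1},u_{\star2})$ and the stage cost is

$$
L_\star=x^\top Q_\star x+u_\star^\top R_\star u_\star,\qquad Q_\star=Q_\star^\top,\quad R_\star=\operatorname{diag}(R_{\star1},R_{\star2}),\quad R_{\star1}\succ0\succ R_{\star2}.
$$

Player $P_1$ selects $u_{\star1}$ and minimizes. Player $P_2$ selects $u_{\star2}$ and maximizes.

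With periodic jumps, such problems lead to hybrid Riccati equations [2, 3]. For (1.1), an equilibrium is given in [1, Corollary 7.1] when the Riccati solution is nonincreasing in the timer. This hypothesis makes the longest flow interval the worst one at every state. The longest interval plays the same role in the sampled-data problem of [4], while [5] gives sufficient quadratic conditions for stability under a range of dwell times. For single-valued linear dynamics, feedback saddle points are closely tied to Riccati equations [6, 7].

Existence conditions stated in terms of the data alone are left open in [1]. For small $T$, we give one that is sufficient and almost always necessary.

### 1.1. Contribution

Under Assumption 2.1, for small $T$ and terminal costs satisfying (2.2), we prove the following.

- In Section 3, we define an index $\mu$ and show that $\mu>0$ is equivalent to a convex feasibility problem.
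- In Theorem 4.1, we construct a weak saddle-point equilibrium whenever $\mu>0$, without any monotonicity hypothesis.
- In Theorem 5.4, we show that for almost all remaining data, with both players acting at jumps, the duality gap lies between $cT^2$ and $CT^2$. No improved sufficient condition can cover these games.
- In Section 6, we show that nonquadratic equilibria occur on an open set of data. For almost all planar games with oscillatory closed-loop flow, in contrast, monotonicity in one direction or the other is necessary.

Compared to [1], the worst-case reset here depends on the state. The index resembles the second variation with respect to switching times in bang-bang control [8]. Its convex form uses the storage functions of Willems [9], and the spectral condition in Section 6 is a form of the dominance property of Forni and Sepulchre [10]. Section 2 formulates the game, Section 7 concludes, and the Appendix contains auxiliary results.

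### 1.2. Notation

The set $\mathbb N$ contains zero, and $\|\cdot\|$ is the operator norm or the $\ell^2$ norm. Unless stated otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the matrices of the game. The symbol $o(1)$ refers to $T\to0$. A function $W$ is *homogeneous* if $W(ty)=t^2W(y)$ for $t\ge0$.

## 2. Preliminaries

### 2.1. Game Formulation

Write $B=B_D=[B_1\ B_2]$ and $S_C=B_CR_C^{-1}B_C^\top$.

**Assumption 2.1 (Nondegenerate limit game).** There is $P\succ0$ such that $R:=R_D+B^\top PB$ has lower diagonal block $R_{22}\prec0$ and

$$
P=Q_D+A_D^\top PK,\qquad K:=A_D-BR^{-1}B^\top PA_D .
$$

The matrix $K$ is Schur stable and invertible, and $N:=Q_C+A_C^\top P+PA_C-PS_CP$ is invertible.

The equation for $P$ is the Riccati condition of [1] at $T=0$. We set $F:=A_C-S_CP$ and choose coordinates in which $\|K\|<1$.

A *strategy* $\kappa_i=(\kappa_{Ci},\kappa_{Di})$ consists of a continuous function $\kappa_{Ci}(x,s)$ of at most linear growth and an arbitrary function $\kappa_{Di}(x)$. Closed-loop solutions exist for every choice of resets, and maximal ones jump infinitely often.

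Let $(x_k,s_k)$ be the state after $k$ jumps, and let $\ell_k$ be the cost of the next flow interval and jump. The cost of a maximal solution is

$$
\widetilde{\mathcal J}=\limsup_{k\to\infty}\Big(\sum_{i<k}\ell_i+q(x_k,s_k)\Big).\tag{2.1}
$$

We take a single upper limit so that the cost is defined even if the series diverges. The terminal cost is any function satisfying

$$
|q(x,s)-x^\top Px|\le\varepsilon_0|x|^2,\tag{2.2}
$$

where $\varepsilon_0>0$ comes from Lemma A.1 and does not depend on $T$. This includes the terminal cost of [1, Corollary 7.1] when its Riccati solution is close to $P$.

### 2.2. Equilibrium Solution Concept

Let $\hat{\mathcal J}(\xi,\kappa_1,\kappa_2)$ be the supremum of (2.1) over the maximal closed-loop solutions from $\xi$. We use the feedback form of the equilibrium concept in [1, Section 3.2].

**Definition 2.2 (Weak saddle-point equilibrium).** A pair $(\kappa_1^*,\kappa_2^*)$ is a weak saddle-point equilibrium if, for all $\xi,\kappa_1,\kappa_2$,

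$$
\hat{\mathcal J}(\xi,\kappa_1^*,\kappa_2)\le\hat{\mathcal J}(\xi,\kappa_1^*,\kappa_2^*)\le\hat{\mathcal J}(\xi,\kappa_1,\kappa_2^*).
$$

Put $\overline{\mathcal J}=\inf_{\kappa_1}\sup_{\kappa_2}\hat{\mathcal J}$ and $\underline{\mathcal J}=\sup_{\kappa_2}\inf_{\kappa_1}\hat{\mathcal J}$. The *duality gap*

$$
\operatorname{gap}(T):=\sup_{|x|=1,\ s\in[0,T]}\big(\overline{\mathcal J}(x,s)-\underline{\mathcal J}(x,s)\big)
$$

vanishes whenever an equilibrium exists.

### 2.3. Normal Form

Introduce the inputs $v=u_C+R_C^{-1}B_C^\top Px$ and $u=u_D+R^{-1}B^\top PA_Dx$. This change preserves the strategy spaces. Completing squares and subtracting $x_0^\top Px_0$ from the cost gives the equivalent game

$$
\dot x=Fx+B_Cv,\quad L_C=x^\top Nx+v^\top R_Cv;\qquad x^+=Kx+Bu,\quad L_D=u^\top Ru,\tag{2.3}
$$

with $|q|\le\varepsilon_0|x|^2$. All proofs use this form.

Define

$$
S=BR^{-1}B^\top,\qquad S_2=-B_2R_{22}^{-1}B_2^\top\succeq0,\qquad \hat B_1=(I+S_2P)B_1,
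$$

and $\hat R=R_{11}-R_{12}R_{22}^{-1}R_{21}\succ0$. With $w=u_2+R_{22}^{-1}R_{21}u_1$,

$$
u^\top Ru=u_1^\top\hat Ru_1+w^\top R_{22}w,\quad Bu=\hat B_1u_1+B_2w,\quad S=\hat B_1\hat R^{-1}\hat B_1^\top-S_2.\tag{2.4}
$$

Since $I+S_2P$ is invertible, $B_1\ne0$ implies $\hat B_1\ne0$. Finally, set $L=(1+\|N\|)/(1-\|K\|^2)$.

## 3. The Reset Index

To first order, the worst reset at a state $y$ is $T$ if $y^\top Ny>0$ and $0$ if $y^\top Ny<0$. The index measures the second-order behavior on the cone between these regions.

For $\mathbf z\in\ell^2(\mathbb N;\mathbb R^n)$, let $\pi_k=\sum_{l\ge k}(K^\top)^{l-k}Nz_l$, so that $\pi_k=Nz_k+K^\top\pi_{k+1}$. Define

$$
\psi(z,\rho)=z^\top NFz+2\rho^\top KFz-\rho^\top S\rho,\qquad
\mathcal Q(\mathbf z)=\pi_0^\top S_2\pi_0+\sum_{k\ge0}\psi(z_k,\pi_{k+1}).
$$

**Definition 3.1 (Reset index).** For $y\ne0$, write $y_k=K^ky$ and $J(y)=\{k\in\mathbb N:y_k^\top Ny_k=0\}$. A sequence is *critical along $y$* if $z_k=\theta_ky_k$ for scalars $\theta_k$ that vanish outside $J(y)$. The reset index is

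$$
\mu:=\inf\{-\mathcal Q(\mathbf z):\ \|\mathbf z\|=1,\ \mathbf z\text{ is critical along some }y\}.
$$

Its sign does not depend on the coordinates. If $N$ is definite, then $\mu=+\infty$.

**Proposition 3.2 (Convex characterization).** *Under Assumption 2.1, $\mu>0$ if and only if there are $\varepsilon>0$ and a continuous symmetric matrix function $X(y)=X(y/|y|)\succ S_2$ such that*

$$
\pi^\top X(y)\pi+\psi(z,\rho)\le\rho^\top X(Ky)\rho-\varepsilon(|z|^2+|\rho|^2),\qquad\pi=Nz+K^\top\rho,\tag{3.1}
$$

*for all unit $y$, all $\rho$, and all $z=\theta y$, where $\theta=0$ if $|y^\top Ny|>\varepsilon$.*

*Proof.* Summing (3.1) along a critical sequence gives $\mu\ge\varepsilon$.

Conversely, let $\mu_0=\min\{\mu,1\}>0$. For unit $e$, put $D(e)=I-ee^\top+(e^\top Ne)^2I\succeq0$. The form $\mathcal D_y(\mathbf z)=\sum_kz_k^\top D(y_k/|y_k|)z_k$ vanishes exactly on the sequences critical along $y$. We claim that, for some $\lambda>0$,

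$$
\lambda\mathcal D_y(\mathbf z)-\mathcal Q(\mathbf z)\ge\tfrac12\mu_0\|\mathbf z\|^2\qquad\text{for all }y,\mathbf z.\tag{3.2}
$$

The $(k,l)$ block of $\mathcal Q$ has norm at most $C\|K\|^{|k-l|}$. Cut $\mathbb N$ into intervals of length $m$, discard the terms coupling different intervals, and average over the $m$ possible offsets. A pair $(k,l)$ is separated for at most a fraction $|k-l|/m$ of the offsets. Hence $\mathcal Q$ changes by at most $(C/m)\|\mathbf z\|^2$. Fix $m$ with $C/m\le\mu_0/4$. It now suffices to prove (3.2), with $3\mu_0/4$ on the right, for sequences supported in an interval $[a,a+m)$.

If this fails for every $\lambda$, there are such unit sequences $\mathbf z^i$ and vectors $y^i$ with $\mathcal D_{y^i}(\mathbf z^i)\to0$ and $\mathcal Q(\mathbf z^i)>-3\mu_0/4$. Along a subsequence, the directions of $K^{a_i}y^i$ converge to some $e$, and the sequences shifted left by $a_i$ converge to a sequence critical along $e$. Shifting this limit back gives unit sequences, critical along $K^{-a_i}e$, whose distance from $\mathbf z^i$ tends to zero. Since $\mathcal Q$ is bounded, this contradicts $\mu\ge\mu_0$ and proves (3.2).

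For small $\varepsilon\le1/\lambda$, it follows that

$$
\mathcal A_y(\mathbf z):=\lambda\mathcal D_y(\mathbf z)-\sum_k\big[\psi(z_k,\pi_{k+1})+2\varepsilon(|z_k|^2+|\pi_{k+1}|^2)\big]\ge\pi_0^\top S_2\pi_0+\tfrac14\mu_0\|\mathbf z\|^2 .
$$

The map $\Pi:\mathbf z\mapsto\pi_0$ is onto because $N$ is invertible. Define $\pi^\top X(y)\pi=\min\{\mathcal A_y(\mathbf z):\Pi\mathbf z=\pi\}$. Then $X\succ S_2$ and $X(y)^{-1}=\Pi\mathcal A_y^{-1}\Pi^*$. The operators $\mathcal A_y$ are uniformly bounded, uniformly coercive, and strongly continuous in $y$, so $X$ is continuous.

Finally, prefix $z=\theta y$ to the minimizing sequence for $(Ky,\rho)$. The minimum defining $\pi^\top X(y)\pi$ is at most the value at this sequence. This gives (3.1), since $\lambda z^\top D(y)z\le\lambda\varepsilon^2|z|^2\le\varepsilon|z|^2$. ∎

**Remark 3.3 (Robustness).** By the implicit function theorem, $P$ depends continuously on the data. Inequality (3.1) survives small perturbations with $\varepsilon/2$ in place of $\varepsilon$. Hence the set of data with $\mu>0$ is open.

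## 4. Weak Saddle-Point Equilibria Without Monotonicity

**Theorem 4.1 (Existence).** *Suppose Assumption 2.1 and (2.2) hold and $\mu>0$. For all small $T$, the game has a weak saddle-point equilibrium in locally Lipschitz strategies, with a continuously differentiable value function. If $N$ is indefinite, the value function is not a quadratic form in $x$ for any $s$.*

*Proof.* Take $X,\varepsilon$ from Proposition 3.2, and let $\delta\in(0,1]$ be small and independent of $T$. Let $\mathcal W$ be the set of homogeneous $C^1$ functions $W$ such that $|\frac12\nabla W(y)|\le LT|y|$ and

$$
\pi^\top X(y)\pi\le\pi^\top\eta+\delta|\eta|^2,\qquad\pi=\tfrac12\big(\nabla W(y+\eta)-\nabla W(y)\big),\tag{4.1}
$$

whenever $y\ne0$ and $|\eta|\le T|y|$. Since $X$ is uniformly positive definite, these gradients have a common Lipschitz constant, independent of $T$ and $\delta$. The set $\mathcal W$ contains zero, is convex, and is compact in $C^1$ of the unit ball.

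Inequality (4.1) extends, with $\delta+o(1)$ in place of $\delta$, to any two points within $O(T)|y|$ of $y$. To see this, divide the segment into short equal pieces, use uniform continuity of $X$ on each piece, and average by convexity in $\pi$.

We proceed in four steps:

a) Solve the game at a jump with continuation cost $W\in\mathcal W$.

b) Propagate its value through a flow interval.

c) Show that maximizing over the reset returns an element of $\mathcal W$.

d) Take a fixed point and evaluate the costs.

*Step a.* From (4.1) and $2\pi^\top\eta\le\pi^\top X\pi+\eta^\top X^{-1}\eta$, we obtain

$$
-\delta|\eta|^2\le\pi^\top\eta\le\eta^\top(X(y)^{-1}+\delta I)\eta .
$$

By Schur complements, $X\succ S_2$ gives $B_2^\top X^{-1}B_2\prec-R_{22}$. Thus, for small $\delta$, the function $u^\top Ru+W(Kx+Bu)$ is strongly convex in $u_1$ and strongly concave in $u_2$, uniformly in $T$ and $W$. It has a unique saddle point $u^*(x)$, which is Lipschitz uniformly in $T$ and $W$. This point is characterized by

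$$
u^*=-R^{-1}B^\top p^+,\qquad y^+=Kx-Sp^+,\qquad p^+=\tfrac12\nabla W(y^+).\tag{4.2}
$$

The value $U$ is homogeneous and $C^1$, with $r(x):=\frac12\nabla U(x)=K^\top p^+$. In particular, $|r(x)|\le(\|K\|^2+O(T))LT|x|$.

*Step b.* Put $H(x,p)=x^\top Nx+2p^\top Fx-p^\top S_Cp$ and

$$
\begin{bmatrix}y\\p\end{bmatrix}=\exp\left(s\begin{bmatrix}-F&S_C\\N&F^\top\end{bmatrix}\right)\begin{bmatrix}x\\r(x)\end{bmatrix},\qquad s\in[0,T].\tag{4.3}
$$

The map $x\mapsto y$ differs from the identity by a map with Lipschitz constant $O(T)$. Hence $x$ and $p$ are locally Lipschitz functions of $(y,s)$. By the choice of $L$,

$$
|p|\le\big(L\|K\|^2+\|N\|+O(T)\big)T|y|\le LT|y|.
$$

Define $V(y,s)=y^\top p$. Euler's identity gives $V(\cdot,0)=U$ and $x^\top dr=r^\top dx$. The flow in (4.3) is symplectic and preserves $H$, so $y^\top dp-p^\top dy=H\,ds$ almost everywhere. Therefore $dV=2p^\top dy+H\,ds$. The coefficients are continuous, so $V$ is $C^1$, with

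$$
\nabla_yV=2p,\qquad\partial_sV=H(y,p)=H(x,r).
$$

Setting $v^*=-R_C^{-1}B_C^\top p$, we have along every flow

$$
\tfrac{d}{dt}V+L_C=(v-v^*)^\top R_C(v-v^*).\tag{4.4}
$$

*Step c.* Let $W^\sharp(y)=\max_{s\in[0,T]}V(y,s)$. Call $s$ *stationary at $y$* if $\partial_sV(y,s)(\tilde s-s)\le0$ for all $\tilde s\in[0,T]$. Every maximizer is stationary.

Take $|y|=1$ and $|y'-y|\le T$, with stationary resets $s,s'$. Denote the resulting differences in $y,p,s,x,y^+,p^+$ by $\eta,\pi,\theta,\zeta,\eta^+,\rho$, respectively. Put $z=\theta y$ and $\Sigma=|\zeta|+|\rho|+|\theta|$. From (4.2) and (4.3),

$$
\eta=\zeta-Fz+O(T)\Sigma,\qquad\pi=Nz+K^\top\rho+O(T)\Sigma,\qquad\eta^+=K\zeta-S\rho.\tag{4.5}
$$

Adding the two stationarity inequalities gives $\theta\,(H(x',r')-H(x,r))\ge0$, that is,

$$
z^\top N\zeta+\rho^\top KFz\ge-O(T)\Sigma^2 .
$$

Combining this with (4.5),

$$
\pi^\top\eta\ge\rho^\top\eta^+-\psi(z,\rho)-O(T)\Sigma^2.
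$$

Both post-jump states lie within $O(T)$ of $Ky$, so the extended form of (4.1) bounds $\rho^\top\eta^+$ from below. Also, $\partial_sV=y^\top Ny+O(T)$ at both points, so $\theta=0$ if $|y^\top Ny|>\varepsilon$. Thus (3.1) applies and yields

$$
\pi^\top\eta\ge\pi^\top X(y)\pi+\varepsilon(\theta^2+|\rho|^2)-\delta|\eta^+|^2-o(1)\Sigma^2 .
$$

By (4.5) and $\|K\|^2<\|K\|$,

$$
|\eta^+|^2\le\|K\||\eta|^2+C(\theta^2+|\rho|^2),\qquad\Sigma^2\le C(|\eta|^2+\theta^2+|\rho|^2).
$$

Choose $\delta$ with $C\delta\le\varepsilon/4$, and then take $T$ small. We obtain

$$
\pi^\top\eta+\delta|\eta|^2\ge\pi^\top X(y)\pi+\tfrac\varepsilon2(\theta^2+|\rho|^2).\tag{4.6}
$$

Taking $\eta=0$ shows that the stationary reset $\sigma(y)$ is unique. By Danskin's theorem and homogeneity, $W^\sharp$ is $C^1$ with gradient $2p(y,\sigma(y))$. Then (4.6) shows that $W^\sharp\in\mathcal W$.

*Step d.* The map $W\mapsto W^\sharp$ is continuous on $\mathcal W$. Indeed, (4.2), (4.3), and stationarity pass to limits, and they determine $p$ uniquely. Schauder's theorem gives $W=W^\sharp$.

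Let $\kappa^*=(v^*,u^*)$, whose values are $O(T)|x|$. If $P_1$ uses $\kappa_1^*$, then Step a and (4.4) give

$$
\ell_k+W(x_{k+1})\le V(x_k,s_k)\le W(x_k)
$$

along every solution. If $P_2$ uses $\kappa_2^*$, the first inequality is reversed. The second is then an equality for $k\ge1$ along solutions with maximizing resets. Apply Lemma A.1 with $e=0$, $a_0=V(\xi)$, and $a_k=W(x_k)$ for $k\ge1$:

$$
\hat{\mathcal J}(\xi,\kappa_1^*,\kappa_2)\le V(\xi)\le\hat{\mathcal J}(\xi,\kappa_1,\kappa_2^*).
$$

Thus $\kappa^*$ is an equilibrium, and the original game has value $x^\top Px+V(x,s)$.

Finally, on the unit ball, $U(x)=W(Kx)+O(T^2)$ and $V(x,s)=U(x)+s\,x^\top Nx+O(T^2)$. Hence

$$
U(x)-U(Kx)=T\max\{x^\top K^\top NKx,\,0\}+O(T^2).
$$

If some $V(\cdot,s)$ were quadratic, the maximum on the right would be within $O(T)$ of a quadratic form. When $N$ is indefinite, its distance from the space of quadratic forms is positive. This is a contradiction for small $T$. ∎

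## 5. The Duality Gap

### 5.1. Upper Bound

Define

$$
\overline{\mathcal G}W(x)=\min_{u_1}\max_{u_2}\{u^\top Ru+W(Kx+Bu)\},
$$

$$
\mathcal FU(y,s)=\int_0^s(e^{Ft}y)^\top Ne^{Ft}y\,dt+U(e^{Fs}y),
$$

and let $\underline{\mathcal G}$ be the corresponding max-min operator.

**Proposition 5.1 (Reduction to one jump).** *Suppose Assumption 2.1 and (2.2) hold. For small $T$, there is a homogeneous $W$ with*

$$
W=\max_{s\in[0,T]}\mathcal F\overline{\mathcal G}W(\cdot,s),\qquad|W(y)-W(y')|\le LT(|y|+|y'|)|y-y'|.\tag{5.1}
$$

*Moreover, $\operatorname{gap}(T)\le CT^2$ and*

$$
\overline{\mathcal J}(x,0)-\underline{\mathcal J}(x,0)\ge\overline{\mathcal G}W(x)-\underline{\mathcal G}W(x)-CT^3|x|^2.\tag{5.2}
$$

*Proof.* Consider the homogeneous functions satisfying the Lipschitz bound in (5.1), with the supremum norm on the unit ball. Lemma A.2 applies to $h(u)=W(Kx+Bu)$ with $a=O(T)|x|$. By its item 3, the operator in (5.1) replaces the constant $L$ by at most $L\|K\|^2+\|N\|+O(T)\le L$. The same item shows that it is a contraction with factor $\|K\|^2+O(T)$. This gives $W$. Put $U=\overline{\mathcal G}W$.

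Suppose one player uses zero flow input on an interval starting at $(y,s)$, and the other uses an input of squared $L^2$ norm $E$. The state differs from $e^{Ft}y$ by $O(\sqrt{TE})$. The sum of $\int x^\top Nx\,dt$ and the final value of $U$ therefore differs from $\mathcal FU(y,s)$ by

$$
O\big(T^{3/2}|y|\sqrt E+T^2E\big).
$$

The active player pays at least $cE$ for this input, so that player's net gain is at most $CT^3|y|^2$.

Given $\kappa_1$, let $P_2$ use zero flow input and, at jumps, the reply in item 2 of Lemma A.2. Choose resets that attain the maximum in (5.1). Lemma A.1, with $e=O(T^3)$, $a_0=U(x)$, and $a_k=W(x_k)$ for $k\ge1$, gives $\overline{\mathcal J}(x,0)\ge U(x)-CT^3|x|^2$.

Given $\kappa_2$, let $P_1$ reply in the same way. Since $\underline{\mathcal G}W\le U$, Lemma A.1 applies to every solution with $a_0=\underline{\mathcal G}W(x)$. It gives $\underline{\mathcal J}(x,0)\le\underline{\mathcal G}W(x)+CT^3|x|^2$, which proves (5.2).

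Finally, by item 1 of Lemma A.2, a player who uses zero inputs throughout loses at most $CT^2|x_k|^2$ per jump relative to $U$. Lemma A.1 then places both values at $(y,s)$ within $CT^2|y|^2$ of $\mathcal FU(y,s)$. ∎

### 5.2. Lower Bound

For a finite set $J\subset J(y)$, consider $z_k=\theta_ky_k$ with $\theta$ supported in $J$. Define a symmetric matrix $M_J(y)$ and a matrix $\Gamma_J(y)$ by

$$
\mathcal Q(\mathbf z)=-\theta^\top M_J(y)\theta,\qquad\pi_0=\Gamma_J(y)\theta .
$$

The columns of $\Gamma_J(y)$ are $\nu_k=(K^\top)^kNy_k$, $k\in J$.

**Definition 5.2 (Witness).** A vector $y\ne0$ is a *witness* if $J=J(y)$ is finite and the following hold.

1. $\mathcal Q\le0$ on the sequences critical along $y_j$, for every $j\ge1$.
2. $\Gamma=\Gamma_J(y)$ has independent columns.
3. For some $d$, the function $\theta^\top M_J(y)\theta-2d^\top\theta$ has exactly two minimizers $\theta',\theta''$ on $[0,1]^J$. Both $\hat B_1^\top\Gamma(\theta'-\theta'')$ and $B_2^\top\Gamma(\theta'-\theta'')$ are nonzero.

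**Proposition 5.3 (Quadratic lower bound).** *Suppose Assumption 2.1 and (2.2) hold and a witness exists. Then $\operatorname{gap}(T)\ge cT^2$ for all small $T$.*

*Proof.* Let $y$ be a witness and $W$ be as in (5.1). Set

$$
\omega_{k,T}(\eta)=T^{-2}\big(W(y_k+T\eta)-W(y_k)\big).
$$

Every sequence $T\to0$ has a subsequence along which each $\omega_{k,T}$ converges locally uniformly to a $2L|y_k|$-Lipschitz function $\omega_k$. Rescaling $u$ gives, for $k\ge-1$ and either operator $\mathcal G$,

$$
\mathcal GW(y_k+T\zeta)=W(y_{k+1})+T^2\mathcal G\omega_{k+1,T}(\zeta).\tag{5.3}
$$

By Lemma A.2, $\mathcal G\omega_{k+1,T}\to\mathcal G\omega_{k+1}$ locally uniformly.

Let $\Theta_k$ be $\{1\}$, $[0,1]$, or $\{0\}$ according as $y_k^\top Ny_k$ is positive, zero, or negative. Write $\doteq$ for equality up to an additive constant. Substitute $s=T\theta_k$ in (5.1) and expand to second order. The first-order term $T\theta_ky_k^\top Ny_k$ forces $\theta_k\in\Theta_k$ in the limit. With $z_k=\theta_ky_k$, we obtain

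$$
\omega_k(\eta)\doteq\max_{\theta_k\in\Theta_k}\big\{2z_k^\top N\eta+z_k^\top NFz_k+\overline{\mathcal G}\omega_{k+1}(\eta+Fz_k)\big\}.\tag{5.4}
$$

The set $\Theta=\prod_k\Theta_k$ is a finite-dimensional cube. With $\Psi_k=\sum_{l\ge k}\psi(z_l,\pi_{l+1})$, we claim that

$$
\omega_k(\eta)\doteq\max_{\theta\in\Theta}\{2\pi_k^\top\eta+\Psi_k\}.\tag{5.5}
$$

For $k>\max J$, the vector $\pi_k$ does not depend on $\theta\in\Theta$. By (5.4), the Lipschitz constant of $\omega_k(\eta)-2\pi_k^\top\eta$ is at most $\|K\|$ times the corresponding constant for $k+1$. These constants are bounded, so they vanish. This proves (5.5) for such $k$.

Now assume (5.5) for $k+1\ge1$. Maximizing over $w$ in (2.4),

$$
\overline{\mathcal G}\omega_{k+1}(\zeta)\doteq\min_{u_1}\max_{\theta\in\Theta}\big\{u_1^\top\hat Ru_1+2\pi_{k+1}^\top(K\zeta+\hat B_1u_1)+\pi_{k+1}^\top S_2\pi_{k+1}+\Psi_{k+1}\big\}.
$$

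The expression is convex in $u_1$, and it is concave in $\theta$ by item 1 of Definition 5.2. Since $\Theta$ is compact and convex, the minimax theorem [11] allows us to exchange the operations. The result is

$$
\max_{\theta\in\Theta}\{2\pi_{k+1}^\top K\zeta-\pi_{k+1}^\top S\pi_{k+1}+\Psi_{k+1}\}.
$$

Substitution in (5.4) proves (5.5) for $k$.

By items 2 and 3 of Definition 5.2, there is $b\in\mathbb R^n$ such that $2\pi_0^\top b+\mathcal Q$ has exactly two maximizers on $\Theta$, with free coordinates $\theta'$ and $\theta''$. Let $\pi',\pi''$ be their values of $\pi_0$, and set

$$
u_1^*=-\tfrac12\hat R^{-1}\hat B_1^\top(\pi'+\pi''),\qquad\zeta=K^{-1}(b-\hat B_1u_1^*).
$$

For $g(u)=u^\top Ru+\omega_0(K\zeta+Bu)$, we have

$$
\max_{u_2}g\doteq\max_{\theta\in\Theta}\{u_1^\top\hat Ru_1+2\pi_0^\top(K\zeta+\hat B_1u_1)+\mathcal Q\}.
$$

This function of $u_1$ is strictly convex. At $u_1^*$, its two active branches have gradients $\pm\hat B_1^\top(\pi'-\pi'')$. Hence $u_1^*$ is its unique minimizer.

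Suppose the min-max and max-min of $g$ agree. Both are attained, so $g$ has a saddle point $(u_1^*,u_2^*)$. Any $\theta$ active in (5.5) at this point is one of the two maximizers and satisfies $w^*=-R_{22}^{-1}B_2^\top\pi_0$. Since $B_2^\top\pi'\ne B_2^\top\pi''$, only one is active. Thus $g$ is differentiable at the saddle point, and its gradient vanishes. In the coordinates $(u_1,w)$, however, its gradient in $u_1$ is $\pm\hat B_1^\top(\pi'-\pi'')\ne0$.

It follows that $\overline{\mathcal G}\omega_0(\zeta)-\underline{\mathcal G}\omega_0(\zeta)>0$. By (5.5), this number does not depend on the subsequence. Equation (5.3) with $k=-1$, homogeneity, and (5.2) complete the proof. ∎

### 5.3. The Threshold

**Theorem 5.4 (Generic dichotomy).** *Fix $B_C,R_C,R_D$ and any nonzero $B_1,B_2$. For Lebesgue almost every $(A_C,Q_C,A_D,Q_D)$ satisfying Assumption 2.1, there are $T_0,c,C>0$ such that one of the following holds for all $T\in(0,T_0]$ and all terminal costs satisfying (2.2).*

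1. *$\mu>0$, and a weak saddle-point equilibrium exists.*
2. *$\mu<0$, no weak saddle-point equilibrium exists, and $cT^2\le\operatorname{gap}(T)\le CT^2$.*

*Proof.* By Proposition A.4, for almost all data either $\mu>0$, or $\mu<0$ and a witness exists. Apply Theorem 4.1 in the first case, and Propositions 5.1 and 5.3 in the second. ∎

## 6. Applications and Examples

### 6.1. When Monotonicity Is Necessary

For small $T$, the implicit function theorem gives a solution of the hybrid Riccati equation of [1, Corollary 7.1] within $O(T)$ of $P$. Its derivative with respect to the timer is $-N+O(T)$. That corollary therefore applies to this solution exactly when $N\succ0$. The case $N\prec0$ is its mirror image, in which immediate jumps are worst. Going beyond these two cases requires a gap in the spectrum of $F$.

**Corollary 6.1 (Spectral obstruction).** *Suppose Assumption 2.1 holds, $\mu>0$, and $N$ has $m$ negative eigenvalues with $0<m<n$. Then some vertical line has $m$ eigenvalues of $F$ strictly to its right and the others strictly to its left.*

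*Consequently, in the setting of Theorem 5.4 with $n=2$, for almost all data such that $F$ has nonreal eigenvalues, an equilibrium exists for small $T$ if and only if $N$ is definite.*

*Proof.* Critical sequences supported at $k=0$ give $z^\top NFz<0$ whenever $z\ne0$ and $z^\top Nz=0$. By Finsler's lemma, $(F+\lambda I)^\top N+N(F+\lambda I)\prec0$ for some real $\lambda$. By the inertia theorem [12], $F+\lambda I$ then has $m$ eigenvalues in the open right half-plane and $n-m$ in the open left half-plane. A vertical line cannot separate a conjugate pair, so Theorem 5.4 gives the last claim. ∎

### 6.2. A Planar Game

**Example 6.2 (Explicit threshold).** Let $n=2$, $B_C=0$, $B_1=B_2=R_{D1}=I$, $R_{D2}=-2I$, $Q_D=\frac13I$, $Q_C=\operatorname{diag}(11,1)$, and

$$
A_C=\begin{bmatrix}-5&\alpha\\-\alpha&-1\end{bmatrix},\qquad A_D=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}.
$$

Assumption 2.1 holds with

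$$
P=I,\quad K=\tfrac23A_D,\quad S=\tfrac13I,\quad S_2=I,\quad N=\operatorname{diag}(1,-1).
$$

The number $(3+4i)/5$ is not a root of unity, so an orbit of $K$ meets the two null lines of $N$ at most once. Up to sign, a unit critical sequence thus has a single nonzero term $z_k=(1,\pm1)/\sqrt2$. For this sequence,

$$
\mathcal Q=-2\pm\alpha+\big(\tfrac49\big)^k-\tfrac13\sum_{l<k}\big(\tfrac49\big)^l .
$$

The maximum occurs at $k=0$, so $\mu=1-|\alpha|$.

If $|\alpha|<1$, Theorem 4.1 gives an equilibrium with a nonquadratic value function for small $T$. By Remark 3.3, the same is true for all nearby data.

If $|\alpha|>1$, the maximizing null vector is a witness, with $J=\{0\}$, $M_J=1-|\alpha|<0$, and $d=M_J/2$. The gap then has exact order $T^2$.

Thus linear maps, a constant compact convex reset set, and strictly convex-concave costs do not guarantee an equilibrium.

## 7. Conclusion and Future Work

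Under Assumption 2.1 and (2.2), and for fast spontaneous jumps, the monotonicity hypothesis of [1] can be replaced by $\mu>0$. When both players act at jumps, this condition cannot be weakened except on a null set of data. We have not classified that null set, nor treated large $T$. Both questions are left for future work.

## Appendix A

Throughout, Assumption 2.1 holds and the game is in the form (2.3).

**Lemma A.1 (Cost evaluation with errors).** *There are $\varepsilon_0,C>0$ such that the following holds for each $\gamma>0$ and all $T$ small enough, depending on $\gamma$. Let $|q|\le\varepsilon_0|x|^2$, $0\le e\le\gamma T$, and $|a_k|\le\gamma T|x_k|^2$. Suppose that, along a maximal solution, the inputs of $P_1$ are bounded by $\gamma T|x|$ and*

$$
\ell_k+a_{k+1}-a_k\le e|x_k|^2\quad\text{for all }k.
$$

*Then $\widetilde{\mathcal J}\le a_0+Ce|x_0|^2$. If instead the inputs of $P_2$ obey this bound and the left side is at least $-e|x_k|^2$, then $\widetilde{\mathcal J}\ge a_0-Ce|x_0|^2$.*

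*Proof.* Let $E_k=\int|v_2|^2dt+|u_2|^2$ over the $k$th flow interval and jump. Gronwall's inequality, $R_{C2}\prec0$, and $R_{22}\prec0$ give

$$
|x_{k+1}|\le(\|K\|+O(T))|x_k|+C\sqrt{E_k},\qquad\ell_k+a_{k+1}-a_k\le O(T)|x_k|^2-2cE_k .
$$

For small $T$, only the $O(T)$ terms depend on $\gamma$. Put $D_k=E_k$ if $E_k>\sqrt T|x_k|^2$, and $D_k=0$ otherwise. In both cases,

$$
\ell_k+a_{k+1}-a_k\le e|x_k|^2-cD_k,\qquad|x_{k+1}|^2\le\|K\||x_k|^2+C_1D_k .
$$

With $\Delta_k=\sum_{i<k}D_i$, it follows that $\sum_{i\le k}|x_i|^2\le C_2(|x_0|^2+\Delta_k)$ and

$$
\sum_{i<k}\ell_i+q(x_k,s_k)\le a_0+C_2e|x_0|^2-(c-C_2e)\Delta_k+(\varepsilon_0+\gamma T)|x_k|^2 .
$$

Take $\varepsilon_0\le c/(2C_2)$. If $\Delta_k\to\infty$, the right side tends to $-\infty$. Otherwise $x_k\to0$. The first claim follows in either case. The symmetric argument bounds the lower limit from below and proves the second. ∎

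**Lemma A.2 (Static games).** *Fix $c>0$ with $R_{11}\succeq2cI$ and $R_{22}\preceq-2cI$. Let $h$ be continuous with $|h(u)-h(0)|\le a|u|+c|u|^2$, and let $g=u^\top Ru+h$. Then the min-max $\overline g$ and the max-min $\underline g$ are attained, and:*

1. *$h(0)-Ca^2\le\min_{u_1}g(u_1,0)\le\underline g\le\overline g\le\max_{u_2}g(0,u_2)\le h(0)+Ca^2$.*
2. *Each $u_1$ has a reply $|u_2|\le Ca$ with $g\ge\overline g$. Each $u_2$ has a reply $|u_1|\le Ca$ with $g\le\underline g$.*
3. *If $h'$ satisfies the same bound, replacing $h$ by $h'$ changes each value by at most $\sup_{|u|\le Ca}|h-h'|$.*

*Proof.* We have

$$
g(u_1,0)-h(0)\ge c|u_1|^2-a|u_1|,\qquad g(0,u_2)-h(0)\le-c|u_2|^2+a|u_2|.
$$

These bounds give item 1, and coercivity gives attainment. If $|u_1|>2a/c$, then $g(u_1,0)>\overline g$, so $u_1$ is not optimal and zero is a suitable reply. Otherwise, a best reply satisfies $g(u_1,u_2)\ge g(u_1,0)$, which forces $|u_2|\le Ca$. With the symmetric argument, this proves item 2. For item 3, evaluate both games at an optimal outer input for one and the reply to it for the other. ∎

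**Lemma A.3 (Two minimizers).** *For each $m\ge1$ there is a polynomial $\wp(M,\beta)$, in a symmetric $m\times m$ matrix and a vector, with the following properties.*

1. *If $\beta$ has no zero entry, then $\wp(\cdot,\beta)\not\equiv0$.*
2. *Suppose $M\not\succeq0$ and $\wp(M,\beta^i)\ne0$ for $i=1,2$. Then some function $\theta^\top M\theta-2d^\top\theta$ has exactly two minimizers on $[0,1]^m$, and their difference is orthogonal to neither $\beta^i$.*

*Proof.* Include all entries of $\beta$ and all principal minors of $M$ as factors of $\wp$. Choose a minimal principal submatrix that is not positive semidefinite. Taking the other entries of $d$ very negative forces the other coordinates to zero. We may therefore assume that all proper principal submatrices of $M$ are positive definite. If $m=1$, take $d=M/2$.

For $m\ge2$, the Schur complement of the last $m-2$ coordinates has diagonal entries $a_1,a_2>0$ and off-diagonal entry $b$ with $b^2>a_1a_2$. Replacing $\theta_2$ by $1-\theta_2$ if needed, assume $b>0$. Put $t=\theta-(0,0,\frac12,\dots,\frac12)$ and consider $t^\top Mt-2\epsilon(\sqrt{a_1}t_1+\sqrt{a_2}t_2)$. Unconstrained minimization over the last $m-2$ coordinates makes them linear in $(t_1,t_2)$ and leaves

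$$
(\sqrt{a_1}t_1+\sqrt{a_2}t_2-\epsilon)^2+2(b-\sqrt{a_1a_2})t_1t_2-\epsilon^2 .
$$

On $t_1,t_2\ge0$, the only minimizers are $(\epsilon/\sqrt{a_1},0)$ and $(0,\epsilon/\sqrt{a_2})$. For small $\epsilon>0$, both correspond to points of the cube.

After this elimination, $\beta^\top t=\tilde\beta_1t_1+\tilde\beta_2t_2$, with $\tilde\beta_i$ rational in $(M,\beta)$. This functional separates the minimizers if $\tilde\beta_1^2a_2-\tilde\beta_2^2a_1\ne0$. Include the numerator of this expression, for every principal submatrix of size at least two, as a factor of $\wp$. Testing on diagonal $M$ proves item 1. ∎

**Proposition A.4 (Generic data).** *In the setting of Theorem 5.4, almost all data satisfy $\mu\ne0$ and, if $\mu<0$, admit a witness.*

*Proof.* The data are polynomial functions of $(K,P,F,N)$:

$$
A_D=(I+BR_D^{-1}B^\top P)K,\qquad Q_D=P-A_D^\top PK,
$$

$$
A_C=F+S_CP,\qquad Q_C=N-A_C^\top P-PA_C+PS_CP.
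$$

This map between spaces of equal dimension sends null sets to null sets. We fix $P$ and choose $K$, $N$, and $F$ in turn. Fubini's theorem applies because the required properties are Borel. Indeed, the set $\{\mu>0\}$ is open, $\{\mu<0\}$ is a countable union of semialgebraic sets, and the other requirements below form a countable list of semialgebraic conditions.

*Choice of $K$.* For almost every $K$, the eigenvalues are distinct and every determinant $\det(\lambda_i^{k_j})$, formed from distinct eigenvalues and distinct exponents in $\mathbb N$, is nonzero. To see this, fix the exponents and multiply the squared determinants over all choices of eigenvalues. The product is a nonzero polynomial in $K$.

Such a $K$ has finitely many invariant subspaces. If the orbit of $y$ spans one of dimension $r$, then any $r$ vectors of that orbit are independent.

*Choice of $N$.* We use parametric transversality [13]: if a smooth map $\Phi(N,y)$ is a submersion in $N$, then zero is a regular value of $\Phi(N,\cdot)$ for almost every $N$.

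Apply this to $(y_k^\top Ny_k)_{k\in J}$ with $|J|=r$, on the unit vectors whose orbit spans a given $r$-dimensional invariant subspace. That manifold has dimension $r-1$, so there are no zeros. Hence, for every $y\ne0$, we have $|J(y)|\le n-1$, and the vectors $y_k$, $k\in J(y)$, are independent.

Next, for any finite $J$, apply it on the open set where the $y_k$, $k\in J$, are independent. The gradient of $y_k^\top Ny_k$ is $2\nu_k$. Thus $\Gamma_J$ has independent columns on

$$
Z_J:=\{y\ne0:J\subset J(y)\},
$$

which is a manifold of codimension $|J|$. Each $Z_{J\cup\{k\}}$ with $k\notin J$ is nowhere dense in $Z_J$.

Let $b_1,b_2$ be nonzero columns of $\hat B_1,B_2$. For almost every $N$, both sets $J(b_i)$ are empty, so for $J\neq\emptyset$ no point of $Z_J$ is parallel to $b_i$. For $k\in J$, the functional $N\mapsto(K^kb_i)^\top Ny_k=b_i^\top\nu_k$ is then independent of the functionals $N\mapsto y_l^\top Ny_l$, $l\in J$. A third application of transversality shows that the vectors $\Gamma_J^\top b_i$ have no zero entries on a dense subset of $Z_J$.

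*Choice of $F$.* For $y\in Z_J$ and $k\le l$ in $J$, the part of the $(k,l)$ entry of $M_J(y)$ that depends on $F$ is $-\nu_l^\top K^{-k}Fy_k$. Since the $y_k$ are independent and the $\nu_l$ are independent,

$$
F\mapsto M_J(y)\ \text{ is affine and onto the symmetric matrices.}\tag{A.1}
$$

Apply (A.1) and item 1 of Lemma A.3 at countably many points, dense in $Z_J$, where the $\Gamma_J^\top b_i$ have no zero entries. For almost every $F$, both numbers $\wp(M_J,\Gamma_J^\top b_i)$ are then nonzero on an open dense subset of every $Z_J$.

If $\mu<0$, choose $J$ with $\max J$ least such that $M_J(y)\not\succeq0$ for some $y\in Z_J$. By Baire's theorem, we can perturb $y$ within $Z_J$ so that it lies in this open dense subset and $J(y)=J$. Minimality gives item 1 of Definition 5.2, and Lemma A.3 gives item 3. Thus $y$ is a witness.

It remains to exclude $\mu=0$ when $N$ is indefinite. As an infimum of affine functions, $\mu$ is concave in $F$, and it is finite. If its zero set has positive measure, that set contains an interior point $F_0$ of the convex set $\{\mu\ge0\}$. Concavity then forces $\mu=0$ near $F_0$.

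Take unit critical sequences $\mathbf z^i$ with $\mathcal Q_{F_0}(\mathbf z^i)\to0$. Each has at most $n-1$ nonzero terms. Along a subsequence, the supports split into clusters of bounded diameter whose mutual distances tend to infinity. The cross terms between clusters tend to zero. Each cluster is critical, so it has $\mathcal Q_{F_0}\le0$, and hence its value tends to zero. Keeping a largest cluster and normalizing, we may assume that the supports have bounded diameter.

After shifts, a subsequence converges to a unit critical sequence $\bar{\mathbf z}$. The difference $\mathcal Q_F-\mathcal Q_{F_0}$ is invariant under these shifts. Since $\mathcal Q_F(\mathbf z^i)\le0$ for $F$ near $F_0$, we obtain $\mathcal Q_F(\bar{\mathbf z})\le\mathcal Q_{F_0}(\bar{\mathbf z})$ for such $F$. The affine function $F\mapsto\mathcal Q_F(\bar{\mathbf z})$ is therefore constant, which contradicts (A.1). ∎
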